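\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,float}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\AAA}{\mathcal A}
\newcommand{\DDD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\error}{{\rm error}}
\newcommand{\dis}{{\rm dis}}
\newcommand{\cost}{{\rm cost}}

\title{Private Self-Healing Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor [Naor et al., 2023] labels an endless stream of queries by
retraining itself on them. Stemmer [2024] showed how such a predictor can withstand poisoning as
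long as a known fraction of the queries remains honest. We ask what happens after this promise is
broken. Can the predictor \emph{recover} from a takeover of arbitrary length, once honest queries
return, without new labeled data? We show the following.
\begin{itemize}
\item {\bf Halfspaces heal.} Halfspaces in $\R^d$, and Boolean combinations of them, have private
everlasting predictors that recover from any number of takeovers of any length. The sample
complexity is polynomial and independent of the attack. The recovery time at round $r$ grows only as
$\log^3 r$.

\item {\bf Some damage is permanent.} There is a class of VC dimension two for which every private
predictor can be ruined by a finite sequence of queries. Afterwards its error stays essentially at
$1/2$, whichever queries follow. This holds for every sample size $n$, every $\eps$, and every
$\delta\ll1/n$, even if the queries need no privacy.

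\item {\bf Healing under continued poisoning.} If a constant fraction of the queries stays poisoned
after the takeover, then recovery to arbitrary accuracy is possible exactly for the classes of
finite Littlestone dimension.
\end{itemize}
\end{abstract}

\section{Introduction}

A private learner \citep{KLNRS} turns labeled random examples into an accurate hypothesis, subject
to the following requirement.

\begin{definition}[\citealp{DMNS}]
An algorithm $\AAA$ is \emph{$(\eps,\delta)$-differentially private (DP)} if
$\Pr[\AAA(S)\in E]\le e^\eps\Pr[\AAA(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$
that differ by the addition or removal of one entry. Such datasets are \emph{neighboring}.
\end{definition}

A class has a private learner if and only if its Littlestone dimension is finite \citep{ABLMM}, which
excludes even thresholds on the line. One way around this barrier is to keep the hypothesis secret and
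to release only its predictions \citep{DF}. \citet{NNSY} showed that every class of finite VC
dimension then admits \emph{private everlasting prediction (PEP)}: the predictor answers unboundedly
many queries from the underlying distribution, and protects the queries as well as the training set.

The predictor lasts because it keeps replacing its training data with queries that it has labeled
itself. This exposes it to poisoning. \citet{Stemmer} therefore introduced \emph{robust} PEP, where
each query is honest with a known probability $\gamma$ and adversarial otherwise.

\begin{theorem}[\citealp{Stemmer}, informal]\label{thm:prior}
Every class $C$ has a robust PEP with sample complexity
$\approx{\rm VC}^2(C)/(\alpha^2\gamma\eps^2)$, where $\alpha$ is the accuracy parameter. For
axis-aligned rectangles and decision stumps, the dependence on $1/\gamma$ is polylogarithmic.
\end{theorem}

More recently, \citet{Yan} showed how to answer $T$ adversarial queries using ${\rm polylog}(T)$
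examples, when only the training set is protected. This holds for every VC class against oblivious
adversaries, and for halfspaces against adaptive ones.

\subsection{Our Contributions}

All of these robustness guarantees fix the strength of the attack, $1/\gamma$ or $T$, before the
training set is collected. A predictor that runs forever may eventually meet a stronger attack. We
may accept wrong answers while that attack lasts, but we would like its effect to end with it. In
distributed computing this property is called self-stabilization \citep{Dijkstra}. We ask:
\begin{quote}
\emph{Suppose that an adversary controls all of the queries for an arbitrarily long time, and then
leaves. Can a private predictor become accurate again?}
\end{quote}
To our knowledge this question has not been studied. The constructions of \citet{NNSY} and
\citet{Stemmer} hand the labels from each phase to the next, so a single corrupted phase breaks the
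chain. Retraining on the original dataset after every attack eventually exhausts its privacy budget.

\paragraph{Halfspaces heal.} We show that recovery is possible well beyond the privately learnable
classes.

\begin{theorem}[informal]\label{thm:introPos}
Halfspaces in $\R^d$ have a PEP with sample complexity $n\approx d^6/(\alpha^4\eps^2)$ that is
accurate in every round $r$ for which the last $\approx n\log^3 r$ queries were honest, whatever
happened before. For a Boolean function of $s$ halfspaces, $n$ grows by a factor of $\approx s^4$.
The algorithm is not computationally efficient.
\end{theorem}

This covers rectangles, polytopes with boundedly many facets, and polynomial threshold functions of
bounded degree. The predictor is ``truly everlasting'' in the sense of \citet{Stemmer}: the
parameters $\delta$ of all of the queries have a small sum.

The main step is to compute from the training set a short private \emph{seed}. The seed cannot be a
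hypothesis, since halfspaces are not privately learnable. However, together with a fresh
\emph{unlabeled} sample it determines one. The proof rests on a rigidity property of halfspaces that
holds under every distribution (Lemma~\ref{lem:rigid}).

\paragraph{Some damage is permanent.} Since every VC class has a robust PEP, one might expect a
generic version of Theorem~\ref{thm:introPos}. There is none.

\begin{theorem}[informal]\label{thm:introNeg}
There is a class of VC dimension two with the following property. For every $(\eps,\delta)$-private
predictor trained on $n$ examples, there are a distribution, two target concepts, and a finite
sequence of queries after which the error, averaged over the two targets, remains at least
$\frac12-2n\delta-o(1)$ forever. This holds for every choice of the later queries.
\end{theorem}

The predictor may store its training set and use past queries with no privacy constraint. The attack
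does not depend on the training set or on the answers. It is, however, extremely long, because the
proof uses Ramsey's theorem.

Thus the classes that can recover lie \emph{strictly between} the classes of finite Littlestone
dimension and those of finite VC dimension. We leave their combinatorial characterization open, as
well as an efficient version of Theorem~\ref{thm:introPos}.

\paragraph{Healing under continued poisoning.} We do obtain a characterization when the attack only
subsides to the level tolerated by Theorem~\ref{thm:prior}.

\begin{theorem}[informal]\label{thm:introLit}
Fix $0<\gamma<1$. A class has arbitrarily accurate private predictors that recover from every takeover
when a $\gamma$ fraction of the later queries is honest, if and only if its Littlestone dimension is
finite.
\end{theorem}

For thresholds, then, one predictor withstands a steady rate of poisoning and another recovers from
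takeovers, but no predictor handles a takeover followed by steady poisoning.

\paragraph{Related work and techniques.} In semi-private learning \citep{BNS,ABM}, public unlabeled
data is available \emph{before} the private data is used, and every VC class is learnable. A seed
reverses this order, and our results show that the order matters. Our seed generalizes a step of
algorithm \texttt{DecisionPERP} of \citet{Stemmer}, which relabels a sample using a noisy count of
its positive examples. We select it among small synthetic datasets, following \citet{BLR}.

Our lower bounds use Ramsey's theorem as in \citet{ABLMM} and \citet{CLNSS}. The idea of truncating
the output distributions and then excluding a triangular pattern of inner products (Step~1 of
Lemma~\ref{lem:move}) appears in \citet{DS}. \citet{ST} use classes of VC dimension two, with hidden
sequences and mixing, to prove lower bounds for private PAC learning. Hardness of private learning
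does not by itself give Theorem~\ref{thm:introNeg}, as Theorem~\ref{thm:introPos} shows.

\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and
$\error_\DDD(c,h)=\Pr_{x\sim\DDD}[h(x)\ne c(x)]$. For a randomized $h$, this probability is also over
its coins. A \emph{sample from $(\DDD,c)$} is a sequence of independent points from $\DDD$, labeled by
$c$. Two random variables are \emph{$(\eps,\delta)$-indistinguishable} if they satisfy the DP
inequality in both directions. The notation $\tilde O$ hides factors that are polylogarithmic in the
parameters of the problem. It hides no dependence on the round number.

\subsection{Preliminaries from private prediction}

\begin{definition}[\citealp{NNSY}]
A \emph{prediction oracle} receives a labeled dataset $S$ and selects a hypothesis $h_0$. In round
$r=1,2,\dots$ it receives a query $x_r$, answers $h_{r-1}(x_r)$, and selects a hypothesis $h_r$. The
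hypotheses may be randomized and are not released.
\end{definition}

Privacy is defined by a game with a secret bit $b$. The adversary chooses datasets $S^0,S^1$ that are
equal or neighboring, and the oracle receives $S^b$. The adversary then chooses queries adaptively and
sees the answers. If $S^0\neq S^1$, the \emph{challenge round} is $r^*=0$. Otherwise the adversary may,
when submitting one of its queries, declare that round to be the challenge round $r^*$. In that round
the oracle receives the query if $b=1$ and the symbol $\bot$ if $b=0$, and the answer is withheld.

\begin{definition}[\citealp{Stemmer}]\label{def:privacy}
An oracle is \emph{$(\eps,\boldsymbol\delta)$-private} if for every adversary, every finite number of
rounds, and every $i\ge0$, the views of the adversary for $b=0$ and $b=1$, conditioned on $r^*=i$, are
$(\eps,\boldsymbol\delta(i))$-indistinguishable.
\end{definition}

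This is the stronger of the two time-dependent definitions proposed by \citet{Stemmer}. Our lower
bounds use only the following consequence, which holds with $\delta=\boldsymbol\delta(0)$.

\begin{definition}
An oracle is \emph{$(\eps,\delta)$-training-private} if, for every fixed finite sequence of queries,
the sequence of answers is an $(\eps,\delta)$-DP function of $S$.
\end{definition}

\section{Defining Recovery from a Takeover}

We give a strong definition for our construction and a weak one for our lower bounds.

\begin{definition}[Self-healing]\label{def:heal}
Let an oracle be trained on a sample of size $n$ from $(\DDD,c)$, and let $\xi_1,\xi_2,\dots$ be
further independent points from $\DDD$. In each round $r$ an adversary, who sees all previous inputs
and outputs, either lets $x_r=\xi_r$ or substitutes a query of its choice. In the first case the
round is \emph{honest}. Given a function $\mathsf w$, call $r\ge0$ \emph{quiet} if all rounds in
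$(r-\mathsf w(r),r]$ are honest. The oracle is \emph{$(\alpha,\beta,\mathsf w,n)$-self-healing} for
$C$ if for every $c\in C$, every $\DDD$, and every adversary,
\[
\Pr[\exists\text{ quiet }r\text{ such that }\error_\DDD(c,h_r)>\alpha]\le\beta .
\]
\end{definition}

Without an attack every $r$ is quiet, so a self-healing oracle is an everlasting predictor in the
sense of \citet{NNSY}. The next definition allows only one attack, fixed in advance, and imposes no
deadline.

\begin{definition}[Eventual recovery]\label{def:recover}
An oracle \emph{$(\alpha,\gamma,n)$-recovers} for $C$ if the following holds for every $c\in C$, all
distributions $\DDD,\mathcal Q$, and every finite query sequence $z$. When the oracle is trained on a
sample of size $n$ from $(\DDD,c)$, and receives $z$ followed by independent queries from
$\gamma\DDD+(1-\gamma)\mathcal Q$, we have $\limsup_{r\to\infty}\E[\error_\DDD(c,h_r)]\le\alpha$.
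\end{definition}

If $r-\mathsf w(r)\to\infty$, then an $(\alpha,\beta,\mathsf w,n)$-self-healing oracle
$(\alpha+\beta,1,n)$-recovers.

\section{A Self-Healing Construction for Halfspaces}

For $w=(w_0,\dots,w_d)\in\R^{d+1}$ and $x\in\R^d$, let $h_w(x)=\one[w_0+\sum_{j=1}^dw_jx_j\ge0]$. Fix
a function $B:\{0,1\}^s\to\{0,1\}$, and let
\[
C_{d,B}=\{B(h_{w^1},\dots,h_{w^s}):w^1,\dots,w^s\in\R^{d+1}\}.
\]

\begin{theorem}\label{thm:pos}
For all $\alpha,\beta,\eps,\delta^*\in(0,1)$ there is an $(\eps,\boldsymbol\delta)$-private oracle,
with $\sum_{i\ge0}\boldsymbol\delta(i)\le\delta^*$, that is $(\alpha,\beta,\mathsf w,n)$-self-healing
for $C_{d,B}$, where
\[
n=\tilde O\!\left(\frac{d^6s^4}{\alpha^4\eps^2}\right)\qquad\text{and}\qquad
\mathsf w(r)=\tilde O\!\left(\frac{d^6s^4}{\alpha^4\eps^2}\right)\cdot\log^3(r+2).
\]
\end{theorem}

\subsection{Additional preliminaries}

\begin{fact}[Exponential mechanism, \citealp{MT}]\label{fact:em}
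Let $\Sigma$ be finite, and suppose that for each $\sigma\in\Sigma$ the value $\cost(S,\sigma)$
changes by at most $1/n$ between neighboring datasets. Sampling $\sigma$ with probability proportional
to $\exp(-\eps n\cdot\cost(S,\sigma)/4)$ is $(\eps/2,0)$-DP. With probability at least $1-\beta$, the
cost of $\sigma$ exceeds the minimum by at most $4\ln(|\Sigma|/\beta)/(\eps n)$.
\end{fact}

\begin{fact}[\citealp{DMNS,DRV}]\label{fact:comp}
For $\eps_0\le1$, answering $t$ adaptively chosen queries of sensitivity $1$ with independent noise
${\rm Lap}(1/\eps_0)$ is $(\eps_0\sqrt{2t\ln(1/\delta)}+2t\eps_0^2,\ \delta)$-DP.
\end{fact}

\begin{fact}[\citealp{VC,BEHW}]\label{fact:vc}
Let $\tau\le1/2$. For a family of sets of VC dimension $v$, a sample of size
$O((v\log(1/\tau)+\log(1/\beta))/\tau^2)$ or larger estimates all of their probabilities to within
$\tau$, with probability at least $1-\beta$. The VC dimension of $C_{d,B}$ is $O(sd\log(2s))$.
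Halfspaces label $k$ points of $\R^d$ in at most $(k+1)^{d+1}$ ways.
\end{fact}

\begin{fact}\label{fact:signs}
(a) Any $N$ real polynomials of degree at most $D\geq 1$ in $q$ variables attain at most $(50DN)^q$
sign vectors in $\{-,0,+\}^N$ \citep{Warren,PR}.
(b) If $y_1,\dots,y_N$ span $\R^{d+1}$, then the signs of the determinants of their $(d+1)$-tuples
determine the set $\{({\rm sign}\langle w,y_i\rangle)_{i\in[N]}:w\in\R^{d+1}\}$
\citep[Chapter~3]{OM}.
\end{fact}

\subsection{An overview of the construction}

Consider thresholds $\one[x\ge t]$ on the line, under a continuous distribution. We cannot release a
good threshold privately, but we can release the fraction $p$ of positive examples. Anyone who later
holds an unlabeled sample can label its top $p$ fraction by $1$. The number $p$ describes the target
\emph{relative to the distribution}, and it can be reused forever.

For halfspaces, the seed is a small synthetic point set $Z$ with a marked halfspace. We choose $Z$ so
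that the disagreement rates between halfspaces on $Z$ match those on the training set, after a suitable
renaming of the halfspaces. The points of $Z$ may be far from the data, and the renaming is not
released. Only the combinatorial type of $Z$ matters, so there are finitely many candidates and we can
use the exponential mechanism.

Given an unlabeled sample, the decoder finds its own renaming and applies it to the marked halfspace.
The danger is that the two renamings differ by a symmetry. For the uniform distribution on a circle,
for example, every rotation preserves the disagreement rates. We exclude this by requiring renamings to
preserve the position and sign of the last nonzero coefficient. This removes all symmetries, including
approximate ones, under every distribution.

\subsection{Rigidity of halfspaces}

The \emph{level} of $w\in\R^{d+1}$ is the largest $j$ with $w_j\neq0$, and its \emph{type} is the pair
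$(j,{\rm sign}\,w_j)$. The zero vector has level $0$ and type $(0,0)$. For a distribution $P$ over
$\R^d$, let $\dis_P(u,v)=\Pr_{x\sim P}[h_u(x)\neq h_v(x)]$. We identify a nonempty dataset with its
empirical distribution.

\begin{definition}
For $\kappa\ge0$, a \emph{$\kappa$-map from $P$ to $Q$} is a type-preserving function
$f:\R^{d+1}\to\R^{d+1}$ such that $\dis_Q(f(u),f(v))\le\dis_P(u,v)+\kappa$ for all $u,v$.
\end{definition}

\begin{lemma}\label{lem:rigid}
If $f$ is a $\kappa$-map from $\DDD$ to $\DDD$, then $\dis_\DDD(w,f(w))\le d\kappa$ for every $w$.
\end{lemma}

\begin{proof}
We show by induction that $\dis_\DDD(w,f(w))\le j\kappa$ when $w$ has level $j$. At level $0$, the
function $h_w$ is a constant determined by the type of $w$, so $h_w=h_{f(w)}$.

Let $j\ge1$, and put $w'=f(w)$ and $v=w/|w_j|-w'/|w'_j|$. Since $w$ and $w'$ have the same type, $v$ has
level less than $j$. If $h_w(x)=1$ and $h_{w'}(x)=0$, then the affine function defined by $v$ is
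positive at $x$. If $h_w(x)=0$ and $h_{w'}(x)=1$, then it is negative. So $h_v=h_w$ wherever
$h_w\ne h_{w'}$, and hence
\[
\dis_\DDD(v,w')=\dis_\DDD(v,w)+\dis_\DDD(w,w').
\]
On the other hand, the triangle inequality and the induction hypothesis give
\[
\dis_\DDD(v,w')\le\dis_\DDD(v,f(v))+\dis_\DDD(f(v),f(w))\le(j-1)\kappa+\dis_\DDD(v,w)+\kappa .
\]
Comparing the two displays gives $\dis_\DDD(w,w')\le j\kappa$.
\end{proof}

\subsection{The seed and the oracle}

Set $\tau=\alpha/(56sd)$. Call a dataset $U$ \emph{typical} if $|\dis_U(u,v)-\dis_\DDD(u,v)|\le\tau$
for all $u,v$. By Fact~\ref{fact:vc}, there is $k=\tilde O(d/\tau^2)$, with $k\ge d+s$, such that for
every $\DDD$ a sample of any size at least $k$ is typical with probability at least $15/16$.

\paragraph{The candidates.} The \emph{table} of a sequence $Z\in(\R^d)^k$ is the set of pairs
$({\rm type}(w),h_w|_Z)$ over all $w\in\R^{d+1}$. We call these pairs its \emph{rows}. Fix one
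representative $Z$ for every possible table. For each such $Z$, fix one representative vector for
every row. Let $\Sigma$ consist of all tuples $(Z,u^1,\dots,u^s)$ in which $Z$ is a representative and
the $u^i$ are representative vectors for $Z$. The following count is the standard argument for order
types \citep{GP}.

\begin{lemma}\label{lem:count}
$\ln|\Sigma|=O(d^2k\log k)$.
\end{lemma}

\begin{proof}
Consider the vectors $(1,z)$ for $z\in Z$, together with the standard basis of $\R^{d+1}$. The signs
of the inner products of $w$ with these vectors determine the row of $w$. By
Fact~\ref{fact:signs}(b), the table is therefore determined by the signs of at most $(k+d+1)^{d+1}$
determinants. Each is a polynomial of degree at most $d+1$ in the $dk$ coordinates of $Z$. By
Fact~\ref{fact:signs}(a), there are $\exp(O(d^2k\log k))$ tables. Each has at most
$(2d+3)(k+1)^{d+1}$ rows, and $s\le k$.
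\end{proof}

\paragraph{Encoding.} For the training set $S$, we define $\dis_S$ and the empirical error by dividing
the corresponding counts by the public number $n$, whatever the size of $S$. For
$\sigma=(Z,u^1,\dots,u^s)$, let $\cost(S,\sigma)$ be the infimum of all $\kappa\ge0$ for which there
exist
\begin{enumerate}
\item a $\kappa$-map $f$ from $S$ to $Z$ and a $\kappa$-map $g$ from $Z$ to $S$, and
\item vectors $w^1,\dots,w^s$ with $f(w^i)=u^i$, such that $B(h_{w^1},\dots,h_{w^s})$ has empirical
error at most $\kappa$ on $S$.
\end{enumerate}
The cost is finite, as one sees by taking $f$ and $g$ to be the identity. Witnesses for $\kappa$ on
$S$ are witnesses for $\kappa+1/n$ on any neighbor of $S$. So the cost has sensitivity $1/n$, and we
let $\texttt{Encode}(S)$ be the mechanism of Fact~\ref{fact:em}.

\paragraph{Decoding.} Given $\sigma=(Z,u^1,\dots,u^s)$ and an unlabeled dataset $U$, the procedure
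$\texttt{Decode}(\sigma,U)$ chooses a $5\tau$-map $g'$ from $Z$ to $U$ by a fixed rule, and returns
$B(h_{g'(u^1)},\dots,h_{g'(u^s)})$. If $U$ is empty or there is no such map, it returns the constant
$0$.

\begin{lemma}\label{lem:seed}
Let $S$ be a sample of size $n\ge n_0$ from $(\DDD,c)$, where $c\in C_{d,B}$ and
$n_0=\tilde O(d^6s^3/(\alpha^3\eps))$. With probability at least $1-\beta/4$, the seed
$\sigma=\texttt{Encode}(S)$ satisfies
\[
\error_\DDD(c,\texttt{Decode}(\sigma,U))\le\alpha/4\qquad\text{for every typical }U.
\]
\end{lemma}

\begin{proof}
By Facts~\ref{fact:em} and~\ref{fact:vc} and Lemma~\ref{lem:count}, we can choose
$n_0=\tilde O(d^2k/(\eps\tau))$ so that each of the following fails with probability at most
$\beta/12$:
(i) $S$ is typical;
(ii) the empirical error of every member of $C_{d,B}$ is within $\tau$ of its true error;
(iii) the cost of $\sigma$ exceeds the minimum by less than $\tau$.
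Assume that all three hold.

We first show that the minimum cost is at most $2\tau$. Let $Z_0$ be a typical sequence of $k$ points,
and let $Z_1$ be the representative of its table. Let $f_1$ send $w$ to the representative vector whose
row on $Z_1$ equals the row of $w$ on $Z_0$. Let $g_1$ send $u$ to any vector whose row on $Z_0$ equals
the row of $u$ on $Z_1$. These are $0$-maps from $Z_0$ to $Z_1$ and back. As $S$ and $Z_0$ are typical,
they are $2\tau$-maps from $S$ to $Z_1$ and back. Marking the images under $f_1$ of the vectors that
define $c$ gives a candidate of cost at most $2\tau$.

By (iii), the chosen $\sigma=(Z,u^1,\dots,u^s)$ has witnesses $f,g,w^1,\dots,w^s$ for $\kappa=3\tau$.
Let $U$ be typical. Then $g$ is a $5\tau$-map from $Z$ to $U$, so the decoder finds some map $g'$. For
all $u,v$,
\[
\dis_\DDD(g'f(u),g'f(v))\le\dis_Z(f(u),f(v))+6\tau\le\dis_S(u,v)+9\tau\le\dis_\DDD(u,v)+10\tau .
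\]
Thus $g'\circ f$ is a $10\tau$-map from $\DDD$ to $\DDD$, and Lemma~\ref{lem:rigid} gives
$\dis_\DDD(w^i,g'(u^i))\le10d\tau$ for each $i$. By (ii), the function $B(h_{w^1},\dots,h_{w^s})$ has
error at most $4\tau$. So the decoded hypothesis has error at most $(10sd+4)\tau\le\alpha/4$.
\end{proof}

\paragraph{The oracle.} As in \citet{DF} and \citet{NNSY}, we answer by a noisy vote among hypotheses
built from disjoint blocks. Here the blocks are unlabeled, so no labels pass between phases. For a
sufficiently large absolute constant $c_0$ and for $p\ge1$, set
\[
\ell_p=\ln\frac{e\,pk}{\eps\beta\delta^*},\quad
K_p=\left\lceil\frac{c_0k\ell_p^3}{\eps^2}\right\rceil,\quad
t_p=kK_{p+1},\quad
\beta_p=\frac{\beta}{8p^2},\quad
\delta_p=\frac{\delta^*}{2p^2kK_p},\quad
\eps_p=\frac{8\ln(t_p/\beta_p)}{K_p}.
\]
Let $n=\max\{n_0,\lceil8K_1(k+\ln(8K_1/\beta))\rceil\}$. Since $k=\tilde O(d^3s^2/\alpha^2)$, this is
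the bound claimed in Theorem~\ref{thm:pos}.

\begin{algorithm}[H]
\caption{\bf \texttt{Heal}}
{\bf Initial input:} A labeled dataset $S$.
\begin{enumerate}
\item Let $\sigma\leftarrow\texttt{Encode}(S)$.
\item Assign every point of $S$, without its label, to one of $K_1$ blocks, uniformly and
independently.
\item For phase $p=1,2,\dots$:
\begin{enumerate}
\item Let $g_1,\dots,g_{K_p}$ be the results of applying $\texttt{Decode}(\sigma,\cdot)$ to the
current blocks.
\item In each of the next $t_p$ rounds, draw a fresh $\nu\sim{\rm Lap}(1/\eps_p)$ and answer using the
hypothesis $x\mapsto\one[\sum_ig_i(x)+\nu\ge K_p/2]$.
\item Divide these $t_p$ rounds into $K_{p+1}$ intervals of length $k$. The queries of each interval,
with $\bot$ omitted, form one of the new blocks.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Privacy analysis of \texttt{Heal}}

\begin{lemma}
\texttt{Heal} is $(\eps,\boldsymbol\delta)$-private with $\sum_i\boldsymbol\delta(i)\le\delta^*$, even
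if $\sigma$ is published.
\end{lemma}

\begin{proof}
Since $\ell_{p+1}\le2\ell_p$, we have $t_p\le8kK_p$. Both $\ln(t_p/\beta_p)$ and $\ln(1/\delta_p)$ are
$O(\ell_p\log c_0)$. Hence $t_p\eps_p^2\ln(1/\delta_p)=O(\eps^2\log^3(c_0)/c_0)$. Changing one block
changes the vote by at most $1$. By Fact~\ref{fact:comp}, for large $c_0$ and fixed $\sigma$, the
answers in phase $p$ are $(\eps/2,\delta_p)$-DP with respect to a change in one block. Those blocks are
not used after phase $p$.

If $r^*=0$, then $\sigma$ is $(\eps/2,0)$-DP. Couple the assignments of the points common to $S^0$ and
$S^1$, so that only one block of phase $1$ differs. Later phases depend only on $\sigma$, the queries,
and fresh noise. So the views are $(\eps,\delta_1)$-indistinguishable.

Suppose that $r^*=i$ is a round of phase $p$. The execution until the challenge is declared does not
depend on $b$, and we condition on it. The remaining answers of phase $p$ do not depend on $b$ either.
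In phase $p+1$ only one block differs, and later phases are again post-processing. So the views are
$(\eps,\delta_{p+1})$-indistinguishable. Finally,
$\delta_1+\sum_{p\ge1}t_p\delta_{p+1}\le\sum_{p\ge1}\delta^*/(2p^2)\le\delta^*$.
\end{proof}

\subsection{Utility analysis of \texttt{Heal}}

The following lemma completes the proof of Theorem~\ref{thm:pos}.

\begin{lemma}
\texttt{Heal} is $(\alpha,\beta,\mathsf w,n)$-self-healing for $C_{d,B}$, with
$\mathsf w(r)=2t_{r+1}$.
\end{lemma}

\begin{proof}
The \emph{ideal blocks} of a phase are the blocks it would use if every query $x_r$ were $\xi_r$. They
do not depend on the adversary. Consider the following events.
\begin{enumerate}
\item The conclusion of Lemma~\ref{lem:seed} holds. This fails with probability at most $\beta/4$.
\item All blocks of phase $1$ have at least $k$ points. By the Chernoff bound, this fails with
probability at most $\beta/8$.
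\item In every phase $p$, at least $7K_p/8$ of the ideal blocks are typical. Given an assignment that
satisfies Item~2, the ideal blocks of a phase are independent samples of size at least $k$. By
Hoeffding's inequality, phase $p$ fails with probability at most $e^{-K_p/128}\le\beta_p$.
\item In every phase $p$, all noise values satisfy $|\nu|<K_p/8$. By the choice of $\eps_p$, phase $p$
fails with probability at most $\beta_p$.
\end{enumerate}
All four hold with probability at least $1-\beta$. Assume that they do, let $r$ be quiet, and let $p$ be
the phase of round $r+1$. If $p>1$, then all rounds of phase $p-1$ lie in $(r-t_{p-1}-t_p,r]$, and they
are honest because $p\le r+1$. So for every value of $p$, the hypothesis $h_r$ is built from ideal
blocks.

If $h_r(x)\ne c(x)$, then at least $3K_p/8$ of the hypotheses $g_i$ err on $x$. At least $K_p/4$ of
these come from typical blocks. Every hypothesis from a typical block has error at most $\alpha/4$, so
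Markov's inequality gives $\error_\DDD(c,h_r)\le\alpha$.
\end{proof}

\section{Impossibility Results}

\subsection{Additional preliminaries}

\begin{fact}[\citealp{Ramsey}]\label{fact:ramsey}
For all $a,q,R$ and all sufficiently large $L$ the following holds. For every $q$-coloring of the
subsets of $[L]$ of size at most $a$, there is a set $H\subseteq[L]$ of size $R$ within which the color
of such a subset depends only on its size.
\end{fact}

\begin{fact}[\citealp{Novikoff}]\label{fact:perceptron}
Suppose that a sequence of examples $(x,y)$, with $x$ in a Euclidean space and $y\in\{\pm1\}$,
satisfies $\|x\|\le R$ and $y\langle u,x\rangle\ge\mu>0$ for some vector $u$. Then the Perceptron, which
is a deterministic online algorithm, makes at most $R^2\|u\|^2/\mu^2$ mistakes on this sequence.
\end{fact}

\begin{fact}[see \citealp{ABLMM}]\label{fact:lit}
If $C$ has infinite Littlestone dimension, then for every $L$ there are points $x^1,\dots,x^L$ on which
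$C$ realizes all of the thresholds $x^i\mapsto\one[i>t]$. If $C$ has finite Littlestone dimension, then
for fixed accuracy, confidence, and $\eps$, it has an $(\eps,\delta)$-DP PAC learner that uses
$O(\log(1/\delta))$ examples.
\end{fact}

\subsection{An overview of the attack}

The attacker impersonates, one after another, all distributions in a large finite family. It waits for
the oracle to recover on each of them and then poses a test query. One of these distributions is the
true one, so the transcript contains a good answer for it.

We arrange the domain along a line, and prove that a private transcript performs about equally well
whether the training points lie among the test points or entirely to their left. This does no harm to
thresholds, since the fraction of positive examples can be computed in either place. We then construct
a class for which information gathered on the left cannot be privately carried to the right.

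\subsection{Touring all scenarios}

Fix an $(\eps,\delta)$-training-private oracle and a sample size $n$. A \emph{scenario} $W$ consists of
two pairs $(\DDD_0,c_0)$ and $(\DDD_1,c_1)$, and a finitely supported \emph{test distribution} on whose
support $c_0=1-c_1$. To \emph{train in $W$}, draw a uniform bit $b$ and give the oracle a sample of
size $n$ from $(\DDD_b,c_b)$.

For a finite query sequence $z$, let ${\rm err}_W(z)$ be the probability that the oracle, trained in
$W$ and given $z$, disagrees with $c_b$ on a next query drawn from the test distribution. We say that
$z$ \emph{$\rho$-ruins} $W$ if ${\rm err}_W(z')\ge\rho$ for every finite sequence $z'$ that begins with
$z$.

\begin{lemma}\label{lem:tour}
Consider a finite family of scenarios, none of which is $\rho$-ruined by any sequence. Then there is a
random finite query sequence, with finitely many possible values and independent of the training set,
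that contains a designated query for each scenario $W$. This query lies in the support of the test
distribution of $W$, and an oracle trained in $W$ errs on it with probability less than $\rho$.
\end{lemma}

\begin{proof}
Start from the empty sequence and process the scenarios in order. The current sequence does not
$\rho$-ruin the current scenario $W$, so we can extend it, by a fixed rule, to a sequence $z'$ with
${\rm err}_W(z')<\rho$. Append a fresh point from the test distribution of $W$, designate it, and
continue. Later queries do not affect the answer to this one.
\end{proof}

We call this sequence the \emph{tour}. Its \emph{transcript} consists of its queries and their
answers. The transcript takes finitely many values. It is an $(\eps,\delta)$-DP function of the
training set, because this holds for each value of the tour.

\subsection{Moving the training set}

\begin{definition}
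Fix $n$, $m$, and $L$. An \emph{$(\eps,\delta)$-experiment on $[L]$} consists of a random variable
$\omega$ with finitely many values, a finite set $O$, a distribution $P_{\omega,A}$ on $O$ for every
$n$-subset $A\subseteq[L]$, and a function $\phi_I(\omega,o)\in[-1,1]$ for every $m$-subset
$I\subseteq[L]$.

We require the following for every $k\in[n]$ and every fixing of the elements of $A$ other than its
$k$th smallest. For each $\omega$ there is a distribution $Q_\omega$ such that
$P_{\omega,A}(E)\le e^\eps Q_\omega(E)+\delta$ for all $E\subseteq O$ and all choices of the $k$th
smallest element. The \emph{value} of the experiment is
\[
F(A,I)=\E_\omega\,\E_{o\sim P_{\omega,A}}[\phi_I(\omega,o)].
\]
\end{definition}

In our applications, $A$ lists the locations of the training examples and $o$ is the transcript of the
tour. The distribution $Q_\omega$ is that of the transcript when the $k$th example is deleted.

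\begin{lemma}\label{lem:move}
Fix $n,J,\eps$, and $\eta>0$. Let $m$ be sufficiently large, and let $L$ be sufficiently large given
$m$. For any $J$ $(\eps,\delta)$-experiments on $[L]$, with values $F_1,\dots,F_J$, there are an
$m$-set $I$ and an $n$-set $A_0$ with $\max A_0<\min I$, such that all but an $\eta$ fraction of the
$n$-subsets $A\subseteq I$ satisfy
\[
|F_j(A,I)-F_j(A_0,I)|\le2n\delta+\eta\qquad\text{for all }j\in[J].
\]
\end{lemma}

\begin{proof}
Let $\mu=\eta/(5n)$, and let $M$ be a power of two with $\log_2M>2(e^{2\eps}+1)/\mu^2$.

\medskip\noindent{\bf Step 1: There are no long staircases.}
Consider one experiment. Let $A^1,\dots,A^M$ be $n$-sets that differ only in their $k$th smallest
element, and let $I^1,\dots,I^M$ be $m$-sets. We claim that there are no $\theta\in\R$ and
$\chi\in\{\pm1\}$ with
\begin{equation}\label{eq:stair}
\chi F(A^i,I^t)\ge\theta+\delta+\mu\ \text{ for all }i\ge t,\qquad
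\chi F(A^i,I^t)\le\theta-\delta-\mu\ \text{ for all }i<t.
\end{equation}
Suppose otherwise, so that $|\theta|\le1$. Use the inner product
$\langle u,u'\rangle=\E_\omega\E_{o\sim Q_\omega}[uu']$. Define
$u_i(\omega,o)=\min\{P_{\omega,A^i}(o)/Q_\omega(o),e^\eps\}$, with $u_i=0$ where $Q_\omega(o)=0$. The
privacy requirement gives $\sum_o\max\{P_{\omega,A^i}(o)-e^\eps Q_\omega(o),0\}\le\delta$, and hence
$|F(A^i,I^t)-\langle u_i,\phi_{I^t}\rangle|\le\delta$.

Append one coordinate to form the vectors $(\chi u_i,-\theta)$ and $(\phi_{I^t},1)$. Their squared
norms are at most $e^{2\eps}+1$ and $2$. Their inner product is at least $\mu$ if $i\ge t$, and at most
$-\mu$ if $i<t$. Thus the instance $(\phi_{I^t},1)$ asks whether an unknown index $i$ is at least $t$.
Present these instances to the Perceptron in a binary search for $i$, always choosing the label that
contradicts its prediction. It makes $\log_2M$ mistakes on a sequence consistent with some $i$. This
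contradicts Fact~\ref{fact:perceptron}.

\medskip\noindent{\bf Step 2: Only the order matters.}
The \emph{pattern} of a pair $(A,I)$ records which positions of the sorted set $A\cup I$ belong to $A$
and which belong to $I$. Color each $T\subseteq[L]$ of size at most $m+n$ by the list of the numbers
$\lfloor F_j(A,I)/\mu\rfloor$, over all $j$ and all patterns with $A\cup I=T$. The number of colors
does not depend on $L$. Fact~\ref{fact:ramsey} gives a set $H$ of size $n+M(m+1)$ and functions $f_j$
of the pattern alone, such that
\[
f_j(A,I)\le F_j(A,I)<f_j(A,I)+\mu\qquad\text{for all }A,I\subseteq H.
\]
Since $f_j$ depends only on the pattern, we may also apply it to sets of rational numbers. Any $|H|$
rational numbers can be embedded in $H$ preserving their order.

\medskip\noindent{\bf Step 3: Moving one point at a time.}
Fix negative numbers $b_1<\dots<b_n$. For $A=\{a_1<\dots<a_n\}\subseteq[m]$, let
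$A^{(k)}=\{b_1,\dots,b_k,a_{k+1},\dots,a_n\}$. Call $A$ \emph{bad for $(j,k,\chi)$} if
\[
\chi\left(f_j(A^{(k-1)},[m])-f_j(A^{(k)},[m])\right)>2\delta+4\mu .
\]
This condition involves only $a_k,\dots,a_n$. We claim that for fixed $a_{k+1},\dots,a_n$, fewer than
$M$ values of $a_k$ satisfy it.

Suppose that $r_1<\dots<r_M$ all do. Let $A^i=\{b_1,\dots,b_{k-1},r_i,a_{k+1},\dots,a_n\}$. Let $I^t$
be obtained from $[m]$ by moving its first $r_t-1$ elements to distinct rationals in the open interval
$(r_t-1,r_t)$. If $i\ge t$, then $(A^i,I^t)$ has the same pattern as $(A^i,[m])$. If $i<t$, then
$r_i<\min I^t$, so $(A^i,I^t)$ has the same pattern as $(A^{(k)},[m])$. Embedding all of these sets in
$H$ gives \eqref{eq:stair} with $\theta=\chi f_j(A^{(k)},[m])+\delta+2\mu$. This proves the claim.

The fraction of sets $A$ that are bad for some triple is therefore at most
\[
2Jn\cdot M\binom{m}{n-1}\Big/\binom mn=\frac{2Jn^2M}{m-n+1},
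\]
which is at most $\eta$ for large $m$. Every other $A$ satisfies
$|f_j(A,[m])-f_j(\{b_1,\dots,b_n\},[m])|\le n(2\delta+4\mu)$ for all $j$. Embed
$\{b_1,\dots,b_n\}\cup[m]$ in $H$, and let $A_0$ and $I$ be the images of its two parts. Passing from
$f_j$ to $F_j$ adds at most $\mu$, and $(4n+1)\mu\le\eta$.
\end{proof}

\subsection{A class of VC dimension two that cannot recover}

Our concepts are paths in a layered graph. We need paths between two vertices to be unique, which
bounds the VC dimension \citep{ADFGW}. We also need each step to mix well, which we get from random
generators as in \citet{AR}.

\begin{lemma}\label{lem:graph}
For every $L\ge2$ there are a group $G_L=\mathbb F_2^N$ and sets
$\Gamma_2,\dots,\Gamma_L\subseteq G_L$, each of size at least two, such that:
\begin{enumerate}
\item $|\E_{g\in\Gamma_i}(-1)^{\langle u,g\rangle}|\le4^{-L}$ for every $i$ and every nonzero
$u\in G_L$.
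\item For all $i<j$, the map $(g_{i+1},\dots,g_j)\mapsto g_{i+1}+\dots+g_j$ is injective on
$\Gamma_{i+1}\times\dots\times\Gamma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each $\Gamma_i$ be a list of $q=8N\cdot16^L$ independent uniform elements. By Hoeffding's
inequality, Item~1 fails with probability at most $2L2^Ne^{-4N}$. Two different choices of list entries
have the same sum with probability $2^{-N}$, so Item~2 fails with probability at most
$L^2q^{2L}2^{-N}$. Both bounds tend to $0$ as $N\to\infty$. Item~2 for $j=i+1$ also shows that the lists
have no repetitions.
\end{proof}

A \emph{path} is a sequence $v\in G_L^L$ with $v_i-v_{i-1}\in\Gamma_i$ for $i\ge2$. Let $c_v$ be the
indicator of $\{(i,v_i):i\in[L]\}$ in the domain $X_L=[L]\times G_L$. Let $\texttt{PATHS}$ be the class
of all of these concepts, for all $L$, over the disjoint union of the domains $X_L$.

This class has VC dimension two. If three points lie on one path, then by Item~2 every path through the
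outer two contains the middle one. So no three points are shattered. Two consecutive points of a path
are shattered, since $|\Gamma_i|\ge2$ and every translate of a path is a path.

Fix a nonzero $\Delta\in G_L$. For a path $v$, let $v+\Delta$ be the disjoint path obtained by adding
$\Delta$ in every layer. Call a function $\psi$ of a path \emph{odd} if $\psi(v+\Delta)=-\psi(v)$.

\begin{lemma}\label{lem:mix}
Let $v$ be a uniformly random path and let $i\ge2$. If $f$ depends only on $v_1,\dots,v_{i-1}$, and
$\psi$ is odd and depends only on $v_i,\dots,v_L$, then
$|\E[f\psi]|\le4^{-L}\sqrt{\E[f^2]\,\E[\psi^2]}$.
\end{lemma}

\begin{proof}
The path is a Markov chain with uniform marginals. Let $\bar\psi(x)=\E[\psi\mid v_i=x]$. Then
$\bar\psi(x+\Delta)=-\bar\psi(x)$, so $\bar\psi$ has mean zero, and $\E[\bar\psi^2]\le\E[\psi^2]$. We
have $\E[\psi\mid v_1,\dots,v_{i-1}]=\E_{g\in\Gamma_i}\bar\psi(v_{i-1}+g)$. This averaging operator is
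diagonal in the basis of characters. By Item~1, its norm on functions of mean zero is at most
$4^{-L}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $n\ge1$, $\eps,\delta\ge0$, and $\eta_0>0$. For every $(\eps,\delta)$-training-private oracle there
are a distribution $\DDD$, concepts $c_0,c_1\in\texttt{PATHS}$, and a finite query sequence $z$ with the
following property. Draw a uniform bit $b$ and train the oracle on a sample of size $n$ from
$(\DDD,c_b)$. Then for every fixed query sequence that begins with $z$, and every $r\ge|z|$,
\[
\E[\error_\DDD(c_b,h_r)]\ge\tfrac12-2n\delta-\eta_0 .
\]
In particular, no such oracle $(\alpha,1,n)$-recovers for $\texttt{PATHS}$ with
$\alpha<\frac12-2n\delta$.
\end{theorem}

\begin{proof}
Let $\rho=\frac12-2n\delta-\eta_0$ and $\eta=\eta_0/5$. Choose $m$ and $L$ as in Lemma~\ref{lem:move}
with $J=2$, large enough that also $n^2/m+3(3/4)^L<\eta_0$. We work in $X_L$.

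\medskip\noindent{\bf The scenarios.}
For an $m$-set $I$ and a path $v$, define a scenario $W(I,v)$. Its two training distributions and its
test distribution are all uniform on $\{(i,v_i),(i,v_i+\Delta):i\in I\}$. Its concepts are $c_v$ and
$c_{v+\Delta}$. Only their restrictions to this support matter, and their order does not. We therefore
identify scenarios that have the same $I$ and the same unordered pair $\{v|_I,(v+\Delta)|_I\}$.

It suffices to show that one of these scenarios is $\rho$-ruined by some sequence. Suppose not, and
take the tour of Lemma~\ref{lem:tour}.

\medskip\noindent{\bf The experiments.}
Let $\omega=(v,y,\pi)$ consist of a uniform path, uniform labels $y\in\{0,1\}^n$, and a uniform
permutation $\pi$ of $[n]$, all independent. For $A=\{a_1<\dots<a_n\}$, form the examples
\[
\big((a_k,\ v_{a_k}+(1-y_k)\Delta),\ y_k\big),\qquad k\in[n],
\]
and order them by $\pi$. Let $P_{\omega,A}$ be the distribution of the transcript on this training set.
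Deleting the $k$th example leaves a dataset that does not depend on $a_k$, so the privacy requirement
of an experiment holds. We use two families of tests, whose values we denote by $F_1$ and $F_2$.

First, let $\phi^1_I(\omega,o)=1$ if in the transcript $o$ the designated query of $W(I,v)$ is answered
according to $c_v$, and let $\phi^1_I(\omega,o)=-1$ otherwise. For fixed $o$, this is an odd function
of $v$ that depends only on $v|_I$.

The second test will prevent the transcript from revealing a vertex outright. Let
$\bar P_\omega=\sum_{A\subseteq[L]}P_{\omega,A}$, a measure of total mass at most $2^L$. Let
$R_{\omega,I}$ be the average of $P_{\omega,A}$ over the $n$-subsets $A\subseteq I$. Put
$\phi^2_I(\omega,o)=1$ if $\bar P_\omega(o)\le3^LR_{\omega,I}(o)$, and $\phi^2_I(\omega,o)=-1$
otherwise.

\medskip\noindent{\bf Training inside $I$.}
Fix $I$ and let $A$ be a uniform $n$-subset of $I$. Given $v$, the training set above is distributed as
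a sample from the distribution of $W(I,v)$, labeled by $c_v$ and conditioned on its layers being
distinct. This condition fails with probability at most $n^2/(2m)$. Given the scenario, $c_v$ is equally
likely to be either of its concepts. So the guarantee of the tour implies
\[
\E_A[F_1(A,I)]\ge1-2\rho-n^2/m .
\]
Given $\omega$, the transcript has distribution $R_{\omega,I}$. The transcripts with $\phi^2_I=-1$ have
$R_{\omega,I}$-mass at most $2^L/3^L$, so
\[
\E_A[F_2(A,I)]\ge1-2(2/3)^L .
\]

\medskip\noindent{\bf Training to the left of $I$.}
Take $I$ and $A_0$ from Lemma~\ref{lem:move}. Since $|F_j|\le1$, we have
$F_j(A_0,I)\ge\E_A[F_j(A,I)]-2n\delta-3\eta$. Let $\zeta=(1-F_2(A_0,I))/2$ be the probability that
$\phi^2_I=-1$ when $o\sim P_{\omega,A_0}$. Then
\begin{equation}\label{eq:left}
F_1(A_0,I)\ge1-2\rho-\frac{n^2}m-2n\delta-3\eta,\qquad
\zeta\le\left(\frac23\right)^L+n\delta+\frac{3\eta}2 .
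\end{equation}

We now bound $F_1(A_0,I)$ from above, by a maximal correlation argument in the spirit of
\citet{Wit}. Put
\[
p=P_{\omega,A_0}(o),\qquad p'=3^L\left(R_{(v,y,\pi),I}(o)+R_{(v+\Delta,y,\pi),I}(o)\right).
\]
If $\phi^2_I=1$, then $p\le\bar P_\omega(o)\le p'$. Hence
\[
F_1(A_0,I)=\sum_o\E_\omega[p\,\phi^1_I]\le\zeta+\sum_o\E_\omega[\min\{p,p'\}\,\phi^1_I]
=\zeta+\sum_o\int_0^\infty\E_\omega\big[\one[p>t]\,\one[p'>t]\,\phi^1_I\big]\,dt .
\]
Fix $y,\pi,o$, and $t$. The function $\one[p>t]$ depends only on $v|_{A_0}$. The function
$\one[p'>t]\,\phi^1_I$ depends only on $v|_I$, and it is odd because $p'$ is invariant under
$v\mapsto v+\Delta$. As $\max A_0<\min I$, Lemma~\ref{lem:mix} bounds the expectation of their product
over $v$ by $4^{-L}(\Pr_v[p>t]+\Pr_v[p'>t])/2$. Integrate over $t$ and sum over $o$, using
$\sum_op=1$ and $\sum_op'=2\cdot3^L$. This gives
\[
F_1(A_0,I)\le\zeta+4^{-L}(1+2\cdot3^L)/2\le\zeta+2(3/4)^L .
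\]
Together with \eqref{eq:left}, we obtain
\[
4n\delta+2\eta_0=1-2\rho\le3n\delta+\tfrac92\eta+n^2/m+3(3/4)^L<3n\delta+2\eta_0,
\]
a contradiction.

For the last statement of the theorem, follow $z$ with independent queries from $\DDD$. These queries
are independent of $b$ and of the training set, so the bound holds in every round $r\ge|z|$. For one of
the two concepts, the limit superior of the expected error is then at least $\rho$. Finally, $\eta_0$
was arbitrary.
\end{proof}

\begin{remark}
For given $n,\eps,\eta_0$, the proof uses only the finite domain $X_L$. So no sample size suffices for
the recovery of all finite classes of VC dimension two. This dimension is the smallest possible. Every
finite class of VC dimension one embeds in halfspaces in $\R^3$ \citep{AMY}, and so
Theorem~\ref{thm:pos} gives one sample size for all of them.
\end{remark}

\subsection{Recovery under continued poisoning}

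\begin{theorem}\label{thm:lit}
Let $C$ have infinite Littlestone dimension, let $q\ge1$ be an integer, and let
$0<\gamma\le\frac{2q}{2q+1}$. If an $(\eps,\delta)$-training-private oracle
$(\alpha,\gamma,n)$-recovers for $C$, then $\alpha\ge\frac1{2q}\left(\frac12-n\delta\right)$.
\end{theorem}

\begin{proof}
Fix $\eta_0>0$ and let $\rho=\frac12-n\delta-\eta_0$. Choose $\eta$, then a multiple $m$ of $2q+1$, and
then $L$, so that Lemma~\ref{lem:move} applies with $J=n+1$ and so that $\kappa=2^n\eta+n^2/m$
satisfies $\eta+\kappa<\eta_0$. Identify $[L]$ with the points given by Fact~\ref{fact:lit}.

Split each $m$-set $I$ into consecutive parts $I_1<\dots<I_{2q+1}$ of equal size, and define a scenario
$W(I)$ as follows. The distribution $\DDD_0$ is uniform on $I\setminus I_{2q+1}$, and $c_0$ is a
threshold that is positive on $I_j$ exactly when $j>q$. The distribution $\DDD_1$ is uniform on
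$I\setminus I_1$, and $c_1$ is a threshold that is positive on $I_j$ exactly when $j>q+1$. The test
distribution is uniform on $I_{q+1}$.

Suppose that some $z$ $\rho$-ruins some $W(I)$. Follow $z$ with independent uniform points of $I$. For
both values of $b$, their distribution has the form $\gamma\DDD_b+(1-\gamma)\mathcal Q_b$. Since
$\DDD_b(I_{q+1})=1/(2q)$, the expected error averaged over $b$ is at least $\rho/(2q)$ in every later
round. Thus $\alpha\ge\rho/(2q)$, which proves the theorem as $\eta_0$ is arbitrary.

It remains to rule out the case in which no scenario is $\rho$-ruined. In that case, take the tour. For
$j=0,\dots,n$, define an experiment with value $F_j$. The variable $\omega$ is a uniform permutation.
The training set consists of the points of $A$, ordered by $\omega$, with the smallest $j$ labeled $0$
and the others labeled $1$. The test $\phi_I$ is $1$ if the designated query of $W(I)$ is answered by
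$1$, and $-1$ otherwise. As before, deleting one example verifies the privacy requirement. Take $I$ and
$A_0$ from Lemma~\ref{lem:move}.

Let $\Phi_b$ be the expectation of $\phi_I$ when the oracle is trained on a sample from $(\DDD_b,c_b)$.
For both values of $b$, the number $j$ of negative examples has distribution ${\rm Bin}(n,1/2)$. The
support of $\DDD_b$ has at least $m/2$ points. So the sample has a repetition with probability at most
$n^2/m$, and it forms one of the exceptional sets of Lemma~\ref{lem:move} with probability at most
$\eta\binom mn n!\,(2/m)^n\le2^n\eta$. Therefore
\[
\left|\Phi_b-\E_{j\sim{\rm Bin}(n,1/2)}[F_j(A_0,I)]\right|\le2n\delta+\eta+2\kappa\qquad
\text{for }b=0,1 .
\]
The error probability on the designated query of $W(I)$ is
$\frac12-\frac14(\Phi_0-\Phi_1)\ge\frac12-n\delta-\eta/2-\kappa>\rho$. This contradicts
Lemma~\ref{lem:tour}.
\end{proof}

\begin{corollary}
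Fix $0<\gamma<1$ and $\eps>0$. A class $C$ has finite Littlestone dimension if and only if, for every
$\alpha>0$, there are $n$ and an $(\eps,\frac1{4n})$-training-private oracle that
$(\alpha,\gamma,n)$-recovers for $C$.
\end{corollary}

\begin{proof}
If the dimension is finite, run the learner of Fact~\ref{fact:lit} with error and failure probability
$\alpha/2$. For large $n$ it allows $\delta=1/(4n)$. Answer every query with the resulting hypothesis.
If the dimension is infinite, choose $q$ with $\frac{2q}{2q+1}\ge\gamma$. Theorem~\ref{thm:lit} then
gives $\alpha\ge1/(8q)$.
\end{proof}

\end{document}
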